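\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
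\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Nm}{\mathsf{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\argmax}{arg\,max}

\title{Generalization Guarantees for Learning Branch-and-Cut Policies with Infinite Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-cut (B\&C) solvers choose nodes, cuts and branching variables by maximizing scoring functions, which are increasingly learned from data. Cheng and Basu bounded the sample complexity of learning piecewise polynomial scoring functions when every decision has finitely many candidates. They left open the case of structured infinite action spaces, such as continuous families of cutting planes. We extend their main theorem to semi-algebraic action sets, with no assumption of convexity, compactness or uniqueness of the maximizer. Suppose that an action consists of one of $\rho$ labels and a point of $\R^q$ constrained by $\nu$ polynomials of degree $\beta$. For polynomial scores with $W$ parameters and $M$ rounds, we show that the worst-case pseudo-dimension is
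\[
\Theta\bigl(WM\bigl(\log\rho+q\log(\beta(1+\nu/q))\bigr)\bigr)
\]
for all $q\ge1$, $\rho\ge 2$, $\beta\ge4$ and $M\ge3$. A direct use of quantifier elimination gives a bound quadratic in both $M$ and $q$. Our result also covers neural network scores. It gives guarantees for B\&C policies that, at any node of the tree, optimize a learned score over all lift-and-project cuts or over a family of cut generating functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

A mixed-integer program (MIP) has the form $\min\{\mathbf c^\T\x \mid A\x\le\mathbf b,\ \x\in\Z^{n_1}\times\R^{n_2}\}$, with $m$ constraints and $n=n_1+n_2$ variables. Branch-and-cut (B\&C) solves it by maintaining a tree of linear programming (LP) relaxations. In each round the algorithm picks an open node and solves its LP. Unless the node can be discarded, it then adds a cutting plane or branches on a fractional variable. The size of the tree depends heavily on these choices.

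Solvers make the choices with scores. For example, a cut $\al^\T\x\le\alpha_0$ is commonly rated by a weighted sum of features \citep{Ach07}, such as
\begin{equation}\label{eq:scip}
w_1\,\frac{\al^\T\x^*-\alpha_0}{\|\al\|_2}+w_2\,\frac{|\al^\T\mathbf c|}{\|\al\|_2\|\mathbf c\|_2},
\end{equation}
where $\x^*$ is the current LP solution. The weighted sum may be replaced by a neural network. In both cases the parameters $\w$ are tuned on sample instances, and one wants to know how many instances make the tuning reliable.

Cheng and Basu \citep{CB25} answered this question for a general sequential decision process in which each step offers a bounded number of actions. Many families of cuts, however, are continuous. Lift-and-project cuts are indexed by the points of a cone \citep{BCC93}, and cut generating functions (CGFs) come in families with real parameters \citep{GJ72,CB24}. A policy that maximizes a score like \eqref{eq:scip} over a whole family is outside their theory. The extension to such action spaces is posed as an open direction in \citep[Section 5]{CB25}.

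The finite analysis lists all states that a run can reach, and compares the scores of all pairs of actions at these states. With a continuum of actions there is no such list. The selected cut is a piecewise algebraic function of $\w$, and in general it is discontinuous. It determines the next LP solution, and hence the next family of cuts, the next features and the next maximizer. After $M$ rounds we face a composition of $M$ implicitly defined maps. This paper shows that the composition is no harder to learn than a finite process with an explicit effective number of actions.

\section{Prior work and our contributions}\label{sec:prior}

\subsection{Related empirical work}

\paragraph{Learning to select from a finite list.} Learned scores have been used for node selection \citep{HDE14}, for branching \citep{Kha16,Gas19}, and for choosing cuts from a pool \citep{TAF20,Pau22}.

\paragraph{Optimizing over a continuous family of cuts.} Lift-and-project methods find a cut by optimizing a fixed objective over a continuum of valid inequalities \citep{BCC93}. The experiments in \citep{CB24} show that tuning the parameters of a CGF can give smaller trees than Gomory mixed-integer cuts, and that further gains are possible if the parameters depend on the instance.

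\subsection{Related theoretical work}

Let $V(I,\w)\in[0,H]$ be the cost of the policy $\w\in\W\subseteq\R^W$ on an instance $I\in\I$, and let $\V=\{V(\cdot,\w)\mid\w\in\W\}$. The pseudo-dimension $\Pdim(\V)$ is the largest $N$ for which there are instances $I_1,\dots,I_N$ and thresholds $y_1,\dots,y_N$ such that the comparisons $V(I_i,\w)\ge y_i$ take all $2^N$ patterns. For $N$ independent samples from any distribution $\D$, with probability at least $1-\delta$,
\begin{equation}\label{eq:uc}
\sup_{\w\in\W}\Bigl|\frac1N\sum_{i=1}^NV(I_i,\w)-\E_{I\sim\D}[V(I,\w)]\Bigr|=\OO\Bigl(H\sqrt{\frac{\Pdim(\V)+\log(1/\delta)}{N}}\Bigr);
\end{equation}
see \citep{AB99} for background. Gupta and Roughgarden \citep{GR17} brought this approach to algorithm selection.

\paragraph{Branch-and-cut.} Balcan et al.\ treated linear scores for finitely many candidates \citep{BDSV18,BPSV21,BPSV22a}. The closest work to ours is \citep{CB25}. Its main result, Theorem 3.3, shows that piecewise polynomial scores make the cost piecewise constant, and bounds the number of pieces. For linear scores and $\rho_k$ actions of type $k$, it gives $\Pdim(\V)=\OO(WM\sum_k\log\rho_k)$. Continuous families of cuts are studied in \citep{BPSV22b,CKFB24,CB24}. There the cuts are added at the root, and their parameters are either learned directly or predicted from the instance. Khalife and Lodi \citep{KL25} prove sample complexity lower bounds for learning to cut.

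\paragraph{Implicitly defined costs.} Goldberg and Jerrum \citep{GJ95} bounded the VC dimension of classes defined by polynomial inequalities and by first-order formulas. Le, Nguyen and Nguyen \citep[Theorem 4.1]{LNN26} consider a formula with a fixed number of quantifier blocks, of sizes $d_1,d_2,\dots$, and with $P$ polynomials of degree $\beta$. They prove the bound
\begin{equation}\label{eq:fol}
\OO\Bigl(W\prod_j(d_j+1)\log P+W^2\prod_jd_j\log\beta\Bigr).
\end{equation}
They also prove a lower bound $\Omega(Wq\log\beta)$ for the value of one optimization problem in $q$ variables. Nguyen and Nguyen \citep{NN26} sharpen the algebraic part of \eqref{eq:fol} by nested block elimination and an analysis of connected sign cells, and give further lower bounds. These papers address training and validation losses with a single inner optimization problem. Our concern is a long adaptive sequence of such problems.

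\subsection{Our contribution}

Theorem~\ref{thm:main} removes the finiteness assumption from \citep[Theorem 3.3]{CB25}. A subset of $\R^q$ described by $\nu$ polynomials of degree $\beta$ counts as
\[
\theta=\bigl(33\beta(1+\nu/q)\bigr)^q
\]
actions, and the exponent of the sample size in the number of pieces is unchanged. The case $q=0$ recovers the earlier theorem, up to an additive $\OO(W)$ in the pseudo-dimension. Theorem~\ref{thm:lower} shows that, for polynomial scores, the bound has the right order in $W,M,\rho,q,\nu$ and $\beta$ simultaneously. We also treat neural network scores (Propositions~\ref{prop:mlp} and~\ref{prop:relu-lower}), give a data-dependent bound (Proposition~\ref{prop:rad}), and apply the results to B\&C (Proposition~\ref{prop:bc}).

The main new ingredient is Lemma~\ref{lem:step}. We measure a function on a finite set by the degree of a hypersurface that separates its level sets. The lemma says that composing with an exact $\argmax$ increases this degree only \emph{linearly}, at a rate independent of the dimension of the state. It can therefore be iterated over all rounds.

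The proof borrows classical devices from the critical point method in real algebraic geometry: general position, deformation to systems whose leading terms are pure powers, and determinants of multiplication maps \citep{Can90,Ren92,BPR06}. The final count uses Warren's theorem \citep{War68}. The lower bounds adapt bit extraction \citep{BMM98} and the iteration of expanding maps \citep{KS98}.

\section{General Framework and Sample Complexity Bounds}\label{sec:framework}

We extend the decision process of \citep{CB25}. It runs for at most $M$ rounds, and each round has one step of each type $k\in[d]$. Type $k$ has parameters $\w^k\in\W_k\subseteq\R^{W_k}$, where $W_k=0$ is allowed. Put $\W=\prod_k\W_k$ and $W=\sum_kW_k\ge1$. Throughout, $\sgn$ takes values in $\{-1,0,1\}$, degrees are total degrees, and $\log$ is the natural logarithm.

\paragraph{States and actions.} A state is a pair $(s,\z)$. The \emph{discrete state} $s$ belongs to an arbitrary set, and may contain the instance. The vector $\z$ lists the real parts of all earlier actions, and $s$ determines its length. An action of type $k$ is a pair $(\uu,a)$, where $\uu\in\R^{q_k}$ and the \emph{label} $a$ belongs to a finite ordered set $\A_k^s$. Each triple $(k,s,a)$ comes with $\nu_k$ polynomials $g_{a,j}$ of degree at most $\beta_k$, where $\beta_k\geq1$, and with a set $\Sigma_a\subseteq\{-1,0,1\}^{\nu_k}$. The available actions are
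\[
\K_k(s,\z,\w^k)=\bigl\{(\uu,a)\in\R^{q_k}\times\A_k^s \bigm| (\sgn g_{a,j}(\z,\uu,\w^k))_{j\in[\nu_k]}\in\Sigma_a\bigr\}.
\]
Thus any Boolean combination of polynomial equations and inequalities is allowed.

\paragraph{Selection.} The action $(\uu,a)$ has score $f_k(s,a,\z,\uu,\w^k)$. Of two actions, the one with the larger score is \emph{better}. At equal scores, the one with the lexicographically smaller $(u_1,\dots,u_{q_k},a)$ is better. A best action can fail to exist, for instance when the set is empty or the supremum is not attained. The \emph{outcome} of a step is the label of the best action if there is one, and $\bot$ otherwise. Let $\rho_k\ge2$ bound the number of possible outcomes at every $s$. That is, $\rho_k\ge|\A_k^s|$, with strict inequality if $\bot$ can occur at $s$.

\paragraph{Transitions and penalties.} The next discrete state is an arbitrary function of $s$, $k$ and the outcome. The penalty $P_k(s,a,i;\z,\uu)$ for outcome $a$ in round $i$ is a polynomial in $(\z,\uu)$ of degree at most $\beta_k$. The penalties are called \emph{discrete} if they do not depend on $(\z,\uu)$. This is the case for tree size.

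\begin{algorithm}[H]
\caption{A Sequential Decision Process with Infinite Action Spaces}\label{alg:process}
\begin{algorithmic}[1]
\Require Instance $I$ with initial discrete state $s_0$, parameters $\w\in\W$, round limit $M$.
\State $s\gets s_0$, $\z\gets$ the empty vector, $V\gets0$.
\For{$i=0,\dots,M-1$}
\For{$k=1,\dots,d$}
\State If $s$ is terminal, \Return $V$.
\State Let $(\uu^*,a^*)$ be the best action in $\K_k(s,\z,\w^k)$, or $(\mathbf 0,\bot)$ if there is none.
\State $V\gets V+P_k(s,a^*,i;\z,\uu^*)$.
\State Replace $s$ by its successor under $(k,a^*)$, and set $\z\gets(\z,\uu^*)$.
\EndFor
\EndFor
\State \Return $V$.
\end{algorithmic}
\end{algorithm}

We write $V(I,\w)$ for the output, and $\V^*=\{V(I,\cdot)\mid I\in\I\}$ for the dual class. The process of \citep{CB25} is the case $q_k=\nu_k=0$ for all $k$. Steps can also carry out computations. A step with $q_k=0$ can test the signs of polynomials in $\z$, and a step with a fixed linear score can solve an LP. Quotients and roots can be represented by extra coordinates of $\uu$.

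\subsection{Worst-case sample complexity bounds}\label{sec:worst}

The following is \citep[Definition 3.1]{CB25}, with the real variables $(\z,\uu)$ added.

\begin{definition}\label{def:structure}
A class of functions of $(\z,\uu,\w)$ has a \emph{$(\Gamma,\gamma,\beta)$-structure} if the following holds for any $N\ge\gamma$ of its members. The domain of $\w$ can be split into at most $N^\gamma\Gamma$ regions so that, while $\w$ stays in one region, each of the $N$ members agrees with one polynomial in $(\z,\uu,\w)$ of degree at most $\beta$. The variables $\z$ and $\uu$ may be absent.
\end{definition}

Let $\F_k^*$ be the class of all functions $f_k(s,a,\cdot)$. Set
\begin{equation}\label{eq:constants}
\begin{gathered}
\theta_k=\bigl(33\beta_k(1+\nu_k/q_k)\bigr)^{q_k}\quad(\theta_k=1\text{ if }q_k=0),\\
\bar\rho=\prod_{k=1}^d\rho_k,\qquad R=\prod_{k=1}^d\rho_k\theta_k,\qquad C=12\max_k\beta_k(\nu_k+q_k+1)\rho_k^2\theta_k^2 .
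\end{gathered}
\end{equation}
We follow the run backwards and keep track of one quantity.

\begin{definition}\label{def:sep}
Let $X\subset\R^p$ be finite, and let $\varphi$ be a map on $X$. A real polynomial $h$ \emph{separates} $\varphi$ if it has no zero in $X$, and $\varphi(\x)=\varphi(\x')$ whenever $\x,\x'\in X$ are joined by a path in $\{h\ne0\}\subseteq\R^p$. The least degree of such a polynomial is the \emph{separation degree} $\sep(\varphi)$.
\end{definition}

Small spheres around the points of $X$ show that $\sep(\varphi)$ is finite. It is zero if $\varphi$ is constant or $X$ is empty. In the next lemma, $\x$ plays the role of $(\w,\z)$.

\begin{lemma}\label{lem:step}
Consider one step with at most $\rho$ labels, real part $\uu\in\R^q$, and $\nu$ constraint polynomials for each label. Assume that the constraints $g_{a,j}(\x,\uu)$ and the scores $f_a(\x,\uu)$ are polynomials of degree at most $\beta$, and define $\theta$ as in \eqref{eq:constants}. Let $X\subset\R^p$ be finite, and let $(\uu^*(\x),a^*(\x))$ be the pair selected at $\x$. For each outcome $a$, including $\bot$, let $\varphi_a$ be any map on
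\[
X_a=\{(\x,\uu^*(\x))\mid\x\in X,\ a^*(\x)=a\}.
\]
Then the map $\varphi(\x)=\varphi_{a^*(\x)}(\x,\uu^*(\x))$ on $X$ satisfies
\[
\sep(\varphi)\le\theta\sum_a\sep(\varphi_a)+12\beta(\nu+q+1)\rho^2\theta^2 .
\]
\end{lemma}

Neither $p$ nor $|X|$ appears in this bound. Iterating it gives our main result.

\begin{theorem}\label{thm:main}
Consider Algorithm~\ref{alg:process}, and suppose that each $\F_k^*$ has a $(\Gamma_k,\gamma_k,\beta_k)$-structure, with integers $\Gamma_k,\beta_k\ge1$ and $\gamma_k\ge0$. Let $\widetilde\gamma=\sum_k\gamma_k$ and $\bar\Gamma=\prod_k\Gamma_k$. Then the class $\{\sgn(V(I,\cdot)-y)\mid I\in\I,\ y\in\R\}$ has a $(\Gamma',\widetilde\gamma+W,0)$-structure, where
\[
\Gamma'=2\bar\Gamma\,(2\bar\rho^M)^{\widetilde\gamma}\Bigl(\frac{8eCR^M}{W}\Bigr)^W .
\]
If the penalties are discrete, $\V^*$ itself has this structure. In both cases, with $0\log0=0$,
\begin{equation}\label{eq:pdim}
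\Pdim(\V)\le3\Bigl(\log(2\bar\Gamma)+\widetilde\gamma\log(16\widetilde\gamma\bar\rho^M)+W\log(64eCR^M)\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
Suppose that $q_k=\nu_k=0$ for all $k$. Theorem 3.3 of \citep{CB25} then gives the same exponent $\widetilde\gamma+W$, with the constant
$2^d\bar\rho^{(\widetilde\gamma+W)(M+1)}\bar\Gamma\,(e\sum_k\rho_k^2\beta_k/W)^W$.
Our $\Gamma'$ is at most $48^W$ times this constant.
\end{remark}

Polynomial scores have a $(1,0,\beta_k)$-structure. They include linear scoring rules with polynomial features. They also include rules such as \eqref{eq:scip}, once the features are made coordinates of $\uu$.

\begin{proposition}\label{prop:poly}
If every score of type $k$ is a polynomial of degree at most $\beta_k$, then
\[
\Pdim(\V)=\OO\Bigl(WM\sum_{k=1}^d\log(\rho_k\theta_k)+W\log\max_k\beta_k(\nu_k+1)\Bigr).
\]
The last term can be dropped if $q_k\ge1$ for all $k$.
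\end{proposition}

\begin{remark}
Take $d=1$, $q\ge 1$ and polynomial scores, and suppose that best actions always exist. The direct first-order description of $V(I,\w)\ge y$ says that there exist $M$ actions, none of which is beaten by any competitor, with total penalty at least $y$. It has blocks of sizes $Mq$ and $q$. It uses $\rho^{\OO(M)}(\nu+q)$ polynomials, because each discrete state has its own. So \eqref{eq:fol} gives
\[
\OO\bigl(WM^2q^2\log\rho+WMq^2\log(\nu+q)+W^2Mq^2\log\beta\bigr).
\]
Even the first term is quadratic in $M$ and $q$. Proposition~\ref{prop:poly} gives
\[
\OO\bigl(WM\log\rho+WMq\log(2\beta(1+\nu/q))\bigr).
\]
\end{remark}

Next, let the score of type $k$ be a multilayer perceptron (MLP) with weights and biases $\w^k$. Its inputs are features that, for each $(s,a)$, are polynomials in $(\z,\uu)$ of degree at most $\beta_k$. It has $L_k$ hidden layers and $U_k$ hidden neurons. The activation is polynomial of degree at most $\alpha_k$, where $\alpha_k\ge1$, on each of $p_k$ intervals that partition $\R$. Types with polynomial scores are still allowed, and for them we put $L_k=U_k=0$.

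\begin{proposition}\label{prop:mlp}
For MLP scores,
\[
\Pdim(\V)=\OO\Bigl(WM\sum_{k=1}^d\Bigl[\log\rho_k+U_k\log p_k+(q_k+1)\bigl(L_k\log\alpha_k+\log(\beta_k+\nu_k+U_k+1)\bigr)\Bigr]\Bigr).
\]
For ReLU networks, the expression in brackets can be replaced by
\[
\log\rho_k+U_k+(q_k+1)\log(\beta_k+\nu_k+U_k+1).
\]
\end{proposition}

If the features of some type do not depend on $(\z,\uu)$, one can instead use the structure of \citep[Lemma 3.7]{CB25} for that type in Theorem~\ref{thm:main}.

\subsection{Matching lower bounds}\label{sec:lower}

We now take $d=1$ and drop the index $k$.

\begin{theorem}\label{thm:lower}
Let $W\ge1$, $M\ge3$, $\rho\ge2$, $q\ge1$, $\nu\ge0$ and $\beta\ge4$. The largest value of $\Pdim(\V)$ among processes with these parameters and polynomial scores is
\[
\Theta\bigl(WM\bigl(\log\rho+q\log(\beta(1+\nu/q))\bigr)\bigr),
\]
with absolute constants. The lower bound holds with scores affine in $\w$, action sets independent of $\w$, discrete penalties, and costs in $\{0,1\}$. For $q=\nu=0$ and $\beta=1$, the largest value is $\Theta(WM\log\rho)$.
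\end{theorem}

Since these costs are binary, the rate obtained from \eqref{eq:uc} is also optimal. Indeed, let $\D$ be uniform on a shattered set of size $D\ge2$. The left side of \eqref{eq:uc} is then the total variation distance between $\D$ and its empirical distribution, whose expectation is of order $\min\{1,\sqrt{D/N}\}$.

The term $WMU$ in Proposition~\ref{prop:mlp} is needed for narrow networks, even with one real action per round.

\begin{proposition}\label{prop:relu-lower}
For all integers $W_0\ge b\ge1$ and $M\ge1$, there is a process with action set $[0,1]$, affine features, and a ReLU score with $U=3b+4$ neurons and $W=\Theta(W_0)$ parameters, such that $\Pdim(\V)=\Theta(WMU)$.
\end{proposition}

\begin{remark}\label{rem:integers}
Infinite action sets cannot be arbitrary. Allow all labels $a\in\Z$, and let $W=M=1$. On instance $i$, use the score $2w\mu_a-\mu_a^2$ with $\mu_a=2^{-i}(a+\frac12)$, and the penalty $a\bmod2$. For irrational $w\in(0,1)$ the cost is the $i$-th binary digit of $w$, so the pseudo-dimension is infinite.
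\end{remark}

\subsection{Data-dependent sample complexity bounds}\label{sec:data}

An instance $I$ has a finite \emph{outcome tree}. Its nodes are the sequences of outcomes that occur as an initial segment of the run on $I$ for some $\w\in\W$. A node determines the discrete state and the type of the next step, if there is one. Its \emph{weight} is the product of the numbers $\theta_k$ over the steps already taken, so the root has weight $1$.

Let $\widehat Q(I)$ be the total weight of the tree. As in \citep{CB25}, let $Q_{M,k}(I)$ count the pairs $(s,a)$ such that $a\in\A_k^s$ and $s$ occurs in the tree before a step of type $k$. For a sample $S_N=\{I_1,\dots,I_N\}$, put
\[
\widehat Q=\max_i\widehat Q(I_i),\qquad Q=\max\Bigl\{1,\ \max_{i,k}Q_{M,k}(I_i)\Bigr\}.
\]

\begin{proposition}\label{prop:rad}
Assume the hypotheses of Theorem~\ref{thm:main}, with discrete penalties and costs in $[0,H]$. For $N\ge\widetilde\gamma+W$, the empirical Rademacher complexity satisfies
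\[
\widehat{\mathcal R}_{S_N}(\V)\le H\sqrt{\frac2N\Bigl(\log(2\bar\Gamma)+\widetilde\gamma\log(NQ)+W\log\frac{4eNC\widehat Q}{W}\Bigr)} .
\]
\end{proposition}

This is the counterpart of \citep[Proposition 3.9]{CB25}. The limit $M$ enters only through the outcome trees, so the bound improves when the runs on the sample end early.

\section{Application to Branch-and-Cut}\label{sec:bc}

Consider MIPs whose $m$ constraints include the bounds $0\le x_j\le B$ for all $j$, where $B\ge1$ is an integer. We run B\&C as in \citep[Algorithm 1]{CB25} for at most $M$ rounds, adding at most one cut per round. Cuts may be added at any node. The LP solver returns the lexicographically smallest optimal solution. An open node carries the last LP value computed at it or at its parent. Ties in scores are broken as in Section~\ref{sec:framework}, and no cut is added if there is no best one.

The vector $\z$ lists the LP solutions, cuts and features computed so far. The discrete state consists of the instance and all earlier outcomes. Call a set \emph{$\Delta$-simple} if it is defined by a Boolean combination of sign conditions on at most $\Delta$ polynomials of degree at most $\Delta$. We assume the following at every discrete state.
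\begin{enumerate}
\item[(B1)] The candidate cuts are described by at most $\rho_{\rm cut}$ labels. Each label has a $\Delta$-simple set of pairs $(\z,\uu)$ with $\uu=(\al,\alpha_0,\boldsymbol\mu)\in\R^{q_{\rm cut}}$. The cut is $\al^\T\x\le\alpha_0$, and $\boldsymbol\mu$ holds its parameters and any auxiliary variables.
\item[(B2)] Each node, branching variable or cut label has at most $\ell$ features. The feature vector is a function of $\z$, and also of $\uu$ for a cut, and its graph is $\Delta$-simple. The choice between cutting and branching is made by a $\Delta$-simple condition on $\z$.
\end{enumerate}

The usual features satisfy (B2), with a fixed value wherever a denominator vanishes. For example, the first feature $\phi$ in \eqref{eq:scip} is defined by $\phi^2\|\al\|_2^2=(\al^\T\x^*-\alpha_0)^2$ and $\sgn\phi=\sgn(\al^\T\x^*-\alpha_0)$. Features may depend on the whole history. A pseudo-cost, for instance, is an average of at most $M$ quotients, so its graph has degree $\OO(M)$.

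\begin{proposition}\label{prop:bc}
Assume (B1) and (B2). Let the node, cut and branching scores be linear functions or ReLU networks of the features, with $W$ parameters and $U\ge0$ hidden neurons in total. Then the class $\V$ of tree size functions satisfies
\[
\Pdim(\V)=\OO\Bigl(WM\bigl(U+\log\rho_{\rm cut}+(n+\ell+q_{\rm cut})\log(m+M+B+\Delta+U)\bigr)\Bigr).
\]
\end{proposition}

\paragraph{Lift-and-project cuts.} Take all inequalities with $\|\al\|_2=1$ that cut off $\x^*$ and are valid on both sides of a disjunction $x_j\le\lfloor x_j^*\rfloor$ or $x_j\ge\lceil x_j^*\rceil$ of the node LP, where $j\in[n_1]$. By Farkas' lemma and Carath\'eodory's theorem, validity on one side is certified by nonnegative multipliers on at most $n+1$ of its rows. This holds for an empty side too, since the variable bounds are among the rows. Let the label specify $j$ and the two lists of rows, and let $\boldsymbol\mu$ hold the multipliers. Then (B1) holds with
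\[
\rho_{\rm cut}=n(m+M+1)^{2n+2},\qquad q_{\rm cut}=3n+3,\qquad\Delta=\OO(n).
\]

\paragraph{Cut generating functions.} Consider CGFs that use $h$ tableau rows and have $q_0$ real parameters. Discard tableau rows with an entry larger than $B$ in absolute value. Assume that the set of admissible parameters and the graph of each cut coefficient are $\Delta_0$-simple, jointly in the parameters and the tableau data, once the integer parts of these data are fixed. For example, the one-row functions of \citep[Section 3]{CB24} with finitely many pieces are maxima of minima of quadratic polynomials, so they have simple graphs.

Let the label specify a basis of $n$ rows $\mathbf a_l^\T\x\le b_l$, the $h$ integer variables, and the integer parts of their $hn$ tableau entries. We require that the basis rows are tight at $\x^*$ and that their matrix $A'$ has nonzero determinant. The tableau row $\mathbf r$ of $x_j$ is defined by $(A')^\T\mathbf r=\mathbf e_j$. Let $\boldsymbol\mu$ hold the parameters, these rows, and the coefficients $\pi_l$ of the cut $\sum_l\pi_l(b_l-\mathbf a_l^\T\x)\ge1$. Then $\al=\sum_l\pi_l\mathbf a_l$ and $\alpha_0=\sum_l\pi_lb_l-1$, and (B1) holds with
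\[
\log\rho_{\rm cut}=\OO(hn\log(m+M+B)),\qquad q_{\rm cut}=q_0+\OO(hn),\qquad\Delta=\OO(n(\Delta_0+h)).
\]

Suppose that $h$ is constant, $q_0$ and $\ell$ are $\OO(n)$, and $\Delta$ is polynomial in $m+M$. For both families we obtain
\[
\Pdim(\V)=\OO\bigl(WM\,(U+n\log(m+M+B+U))\bigr).
\]

\section{Conclusions and Future Work}\label{sec:conclusions}

Score-based policies remain learnable when the finite action sets of \citep{CB25} are replaced by semi-algebraic ones. For polynomial scores, each real coordinate of an action contributes about $\log(\beta(1+\nu/q))$ to the pseudo-dimension per parameter and per round, and this is optimal.

Three questions remain. Our lower bounds concern the general process, and we do not know whether the factor $n$ in Section~\ref{sec:bc} is necessary for a particular family of cuts. For wide networks whose inputs depend on earlier real actions, we do not know whether $U$ can be replaced by a quantity of order $qL\log U$. Finally, our results are statistical. Maximizing a neural score over a family of cuts can be computationally hard, and it would be useful to find expressive scores for which it is tractable.

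\begin{thebibliography}{99}\small
\bibitem{Ach07} T. Achterberg. \emph{Constraint Integer Programming}. PhD thesis, TU Berlin, 2007.
\bibitem{AB99} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BCC93} E. Balas, S. Ceria and G. Cornu\'ejols. A lift-and-project cutting plane algorithm for mixed 0--1 programs. \emph{Mathematical Programming} 58, 1993.
\bibitem{BDSV18} M.-F. Balcan, T. Dick, T. Sandholm and E. Vitercik. Learning to branch. \emph{ICML}, 2018.
\bibitem{BPSV21} M.-F. Balcan, S. Prasad, T. Sandholm and E. Vitercik. Sample complexity of tree search configuration: Cutting planes and beyond. \emph{NeurIPS}, 2021.
\bibitem{BPSV22a} M.-F. Balcan, S. Prasad, T. Sandholm and E. Vitercik. Improved sample complexity bounds for branch-and-cut. \emph{CP}, 2022.
\bibitem{BPSV22b} M.-F. Balcan, S. Prasad, T. Sandholm and E. Vitercik. Structural analysis of branch-and-cut and the learnability of Gomory mixed integer cuts. \emph{NeurIPS}, 2022.
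\bibitem{BMM98} P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{BPR06} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.
\bibitem{Can90} J. Canny. Generalised characteristic polynomials. \emph{Journal of Symbolic Computation} 9, 1990.
\bibitem{CB24} H. Cheng and A. Basu. Learning cut generating functions for integer programming. arXiv:2405.13992, 2024.
\bibitem{CB25} H. Cheng and A. Basu. Generalization guarantees for learning branch-and-cut policies in integer programming. arXiv:2505.11636, 2025.
\bibitem{CKFB24} H. Cheng, S. Khalife, B. Fiedorowicz and A. Basu. Sample complexity of algorithm selection using neural networks and its applications to branch-and-cut. arXiv:2402.02328, 2024.
\bibitem{Gas19} M. Gasse, D. Ch\'etelat, N. Ferroni, L. Charlin and A. Lodi. Exact combinatorial optimization with graph convolutional neural networks. \emph{NeurIPS}, 2019.
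\bibitem{GJ95} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{GJ72} R. E. Gomory and E. L. Johnson. Some continuous functions related to corner polyhedra. \emph{Mathematical Programming} 3, 1972.
\bibitem{GR17} R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. \emph{SIAM Journal on Computing} 46, 2017.
\bibitem{HDE14} H. He, H. Daum\'e III and J. Eisner. Learning to search in branch and bound algorithms. \emph{NeurIPS}, 2014.
\bibitem{KL25} S. Khalife and A. Lodi. How hard is learning to cut? Trade-offs and sample complexity. arXiv:2506.00252, 2025.
\bibitem{Kha16} E. B. Khalil, P. Le Bodic, L. Song, G. Nemhauser and B. Dilkina. Learning to branch in mixed integer programming. \emph{AAAI}, 2016.
\bibitem{KS98} P. Koiran and E. D. Sontag. Vapnik--Chervonenkis dimension of recurrent neural networks. \emph{Discrete Applied Mathematics} 86, 1998.
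\bibitem{LNN26} T. Q. Le, A. T. Nguyen and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.
\bibitem{NN26} A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.
\bibitem{Pau22} M. B. Paulus, G. Zarpellon, A. Krause, L. Charlin and C. Maddison. Learning to cut by looking ahead: Cutting plane selection via imitation learning. \emph{ICML}, 2022.
\bibitem{Ren92} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I--III. \emph{Journal of Symbolic Computation} 13, 1992.
\bibitem{SB14} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{TAF20} Y. Tang, S. Agrawal and Y. Faenza. Reinforcement learning for integer programming: Learning to cut. \emph{ICML}, 2020.
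\bibitem{War68} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS} 133, 1968.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[{Warren \citep[Theorem 2]{War68}}]\label{lem:warren}
Let $h_1,\dots,h_N$ be real polynomials on $\R^W$ of degree at most $E$, where $E\ge1$ and $N\ge W$. The number of connected components of the set where none of them vanishes is at most
\[
\sum_{j=0}^W2(2E)^W2^j\binom Nj\le2\Bigl(\frac{4eNE}{W}\Bigr)^W .
\]
\end{lemma}

\begin{lemma}\label{lem:sep}
Let $X\subset\R^p$ be finite.
\begin{enumerate}
\item[(1)] For a real polynomial $g$, the map $\sgn g$ on $X$ has separation degree at most $2\deg g$.
\item[(2)] Let $h$ separate a map $\varphi$ on $X$, and let $Y\subset\CC^p$ be finite. For almost every sufficiently small $\xi\in\R^p$, the polynomial $h(\cdot+\xi)$ separates $\varphi$ and has no zero in $Y$.
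\end{enumerate}
\end{lemma}

\begin{proof}
(1) Use $g^2-\eta^2$, where $\eta>0$ is smaller than every nonzero value of $|g|$ on $X$. On a path that avoids its zeros, $g$ stays in one of the intervals $(-\infty,-\eta)$, $(-\eta,\eta)$, $(\eta,\infty)$.

(2) For small $\xi$, each $\x\in X$ is joined to $\x+\xi$ by a segment in $\{h\ne0\}$. Hence $h(\cdot+\xi)$ separates $\varphi$. For $y\in Y$, the polynomial $\xi\mapsto h(y+\xi)$ is not identically zero, so its real zeros form a null set.
\end{proof}

A \emph{monic system of degree $b$} is a tuple $F=(F_1,\dots,F_q)$ of real polynomials
\[
F_l(\x,\uu)=u_l^b-r_l(\x,\uu),\qquad \deg r_l<b,
\]
where the degree is taken in $(\x,\uu)$ jointly. For $\x\in\R^p$, let $Z_F(\x)\subset\CC^q$ be the solution set of $F(\x,\cdot)=0$. Let $J_F=\det(\partial F/\partial\uu)$.

\begin{lemma}\label{lem:norm}
Let $F$ be a monic system of degree $b$.
\begin{enumerate}
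\item[(1)] We have $|Z_F(\x)|\le b^q$. For every real polynomial $h(\x,\uu)$, there is a real polynomial $\Nm_F(h)$ in $\x$, of degree at most $b^q\deg h$, that vanishes at $\x$ exactly when $h(\x,\cdot)$ has a zero in $Z_F(\x)$.
\item[(2)] Let $\x(t)$, $t\in[0,1]$, be a path on which $\Nm_F(J_F)$ has no zero. Then there are continuous paths in $\R^q$ that, for every $t$, list the points of $Z_F(\x(t))\cap\R^q$ without repetition.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In a monomial order that refines degree, the leading monomials $u_l^b$ are pairwise coprime. So $F$ is a Gr\"obner basis, and $\R[\x,\uu]/(F)$ is a free $\R[\x]$-module with basis $\uu^{\mathbf i}$, $\mathbf i\in\{0,\dots,b-1\}^q$. For fixed $\x$, the same monomials form a basis of $\CC[\uu]/(F(\x,\cdot))$. In particular $|Z_F(\x)|\le b^q$.

Let $\Nm_F(h)$ be the determinant of multiplication by $h$ in this basis. Division by $F$ does not increase the degree. The coefficient of $\uu^{\mathbf j}$ in the remainder of $h\uu^{\mathbf i}$ therefore has degree at most $\deg h+|\mathbf i|-|\mathbf j|$. Summing along a permutation shows that each term of the determinant has degree at most $b^q\deg h$. The determinant vanishes at $\x$ exactly when $h(\x,\cdot)$ is not a unit in $\CC[\uu]/(F(\x,\cdot))$. By the Nullstellensatz, this means that it has a zero in $Z_F(\x)$.

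(2) Along the path, all solutions satisfy $\|\uu\|_\infty^b\le c(1+\|\uu\|_\infty)^{b-1}$ for a constant $c$. Hence $\{(t,\uu)\in[0,1]\times\R^q\mid F(\x(t),\uu)=0\}$ is compact. Since $J_F\ne0$ on this set, its projection to $[0,1]$ is a local homeomorphism by the implicit function theorem. It is therefore a finite covering, possibly empty, and every covering of an interval is trivial.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $Y\subset\R^q$ be compact and nonempty, let $O\subseteq\R^q$ be open, and let $\phi,\psi$ be continuous on $Y$. Suppose that all maximizers of $\psi$ on $\argmax_Y\phi$ lie in $O$. Then, for all sufficiently small $t>0$, all maximizers of $\phi+t\psi$ on $Y$ lie in $O$.
\end{lemma}

\begin{proof}
Otherwise there are $t_i\downarrow0$ and maximizers $y_i\notin O$ that converge to some $y\in Y\setminus O$. For $y'\in\argmax_Y\phi$ we have $\phi(y_i)+t_i\psi(y_i)\ge\phi(y')+t_i\psi(y')$. In the limit this gives $y\in\argmax_Y\phi$. Since $\phi(y_i)\le\phi(y')$, it also gives $\psi(y_i)\ge\psi(y')$, and so $\psi(y)\ge\psi(y')$. The hypothesis then forces $y\in O$, a contradiction.
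\end{proof}

\section{Proofs of the results from Section~\ref{sec:worst}}\label{app:main}

We first approximate the maximizers by solutions of a few monic systems. The coefficients of these systems depend on the finite set $X$, but their number and degree do not.

\begin{lemma}\label{lem:approx}
Let $q,\beta\ge1$, and let $f,g_1,\dots,g_\nu$ be real polynomials of degree at most $\beta$ in $(\x,\uu)\in\R^p\times\R^q$. Let $K(\x)$ be the set of $\uu$ for which $(\sgn g_j(\x,\uu))_j$ belongs to a given set $\Sigma$. Let $X_0\subseteq X\subset\R^p$ be finite. Suppose that, for each $\x\in X_0$, the function $f(\x,\cdot)$ has a lexicographically smallest maximizer $\uu^*(\x)$ on $K(\x)$. Then for every $\varepsilon>0$ there is a list of
\[
\sum_{j\le q}2^j\binom\nu j\le\binom{2\nu+q}{q}
\]
monic systems of degree $2\beta$ with the following properties.
\begin{enumerate}
\item[(1)] For each $\x\in X_0$, one of the systems has a real solution over $\x$ within distance $\varepsilon$ of $\uu^*(\x)$.
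\item[(2)] For each $\x\in X$ and each system $F$, the polynomial $J_F(\x,\cdot)$ has no zero in $Z_F(\x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\x\in X_0$, let $T_\x=\{j\mid g_j(\x,\uu^*(\x))=0\}$. Choose a closed ball $B_\x$ centered at $\uu^*(\x)$, of positive radius at most $\varepsilon$, on which each $g_j(\x,\cdot)$ with $j\notin T_\x$ has constant sign. The compact set
\[
Y_\x=\{\uu\in B_\x\mid g_j(\x,\uu)=0\text{ for all }j\in T_\x\}
\]
contains $\uu^*(\x)$ and is contained in $K(\x)$. Call a function \emph{good} on a compact subset of $B_\x$ if all its maximizers on that subset lie in the interior of $B_\x$. Since $X_0$ is finite, each constant below can be chosen to work for all $\x\in X_0$ at once.

\emph{Step 1: the tie-breaking rule.} Put $Y^0=\argmax_{Y_\x}f(\x,\cdot)$ and $Y^l=\argmax_{Y^{l-1}}(-u_l)$ for $l\in[q]$. Then $Y^q=\{\uu^*(\x)\}$, so $-u_q$ is good on $Y^{q-1}$. We apply Lemma~\ref{lem:perturb} $q$ times, choosing $t_q,\dots,t_1>0$ in this order. This shows that
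\[
\tilde f=f-t_1\bigl(u_1+t_2(u_2+\dots+t_qu_q)\bigr)
\]
is good on $Y_\x$. Its degree is at most $\beta$.

\emph{Step 2: general position.} For $\delta\in\R_{>0}^\nu$, let
\[
Y_\x^\delta=\{\uu\in B_\x\mid|g_j(\x,\uu)|\le\delta_j\text{ for all }j\in T_\x\}\supseteq Y_\x .
\]
For all small $\delta$, the function $\tilde f$ is good on $Y_\x^\delta$. Otherwise a limit of maximizers on $\partial B_\x$, taken as $\delta\to0$, would maximize $\tilde f$ on $Y_\x$. The image of a polynomial map $\R^q\to\R^{q+1}$ is a null set. We can therefore fix a small $\delta$ such that, for all $\x\in X_0$ and $\uu\in\R^q$, the equality $|g_j(\x,\uu)|=\delta_j$ holds for at most $q$ indices $j$.

\emph{Step 3: a penalty.} The function
\[
\Pi_\x(\uu)=\sum_{j\in T_\x}\max\{|g_j(\x,\uu)|-\delta_j,0\}^2
\]
is continuously differentiable, and its zero set in $B_\x$ is $Y^\delta_\x$. By Lemma~\ref{lem:perturb} with $\phi=-\Pi_\x$, the function $\tilde f-\lambda\Pi_\x$ is good on $B_\x$ for all large $\lambda$.

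Let $D_\x$ be the set of $\uu\in B_\x$ at which $|g_j(\x,\uu)|\ge\delta_j$ for more than $q$ indices $j\in T_\x$. It is compact, and by Step 2 it is disjoint from $Y_\x^\delta$. So $\Pi_\x$ has a positive lower bound on it. We can thus fix $\lambda$ so that $\tilde f-\lambda\Pi_\x$ has no maximizer over $B_\x$ in the compact set $\partial B_\x\cup D_\x$. This property persists under uniformly small continuous perturbations.

\emph{Step 4: the systems.} Fix $\tau>0$ so small that, for every $\mathbf v\in[0,1]^q$, the same property holds for
\[
\tilde f-\lambda\Pi_\x-\tau\sum_{l=1}^q\Bigl(\frac{u_l^{2\beta+1}}{2\beta+1}-v_lu_l\Bigr).
\]
Let $\hat\uu$ maximize this function on $B_\x$. It is an interior point, so the gradient vanishes there. Let $S=\{j\in T_\x\mid|g_j(\x,\hat\uu)|>\delta_j\}$, and let $\sigma_j=\sgn g_j(\x,\hat\uu)$ for $j\in S$. Since $\hat\uu\notin D_\x$, we have $|S|\le q$. The terms of $\Pi_\x$ with $j\notin S$ have zero gradient at $\hat\uu$. Hence $\hat\uu$ solves
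\begin{equation}\label{eq:system}
u_l^{2\beta}-\frac1\tau\,\frac{\partial}{\partial u_l}\Bigl(\tilde f-\lambda\sum_{j\in S}(g_j-\sigma_j\delta_j)^2\Bigr)=v_l,\qquad l\in[q].
\end{equation}
The derivative has degree less than $2\beta$ in $(\x,\uu)$, so this is a monic system of degree $2\beta$. Our list has one such system for each $S\subseteq[\nu]$ with $|S|\le q$ and each $\sigma\in\{\pm1\}^S$. Property (1) then holds for every $\mathbf v\in[0,1]^q$.

For fixed $\x\in X$ and $(S,\sigma)$, the left side of \eqref{eq:system} is a polynomial map $\CC^q\to\CC^q$. Its critical values form a constructible set, which is null by Sard's theorem. They therefore lie in a proper algebraic subset of $\CC^q$, and such a subset meets $\R^q$ in a null set of $\R^q$. Choosing $\mathbf v$ outside these finitely many null sets gives (2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For each outcome $a$, let $h_a$ be a polynomial of degree $\sep(\varphi_a)$ that separates $\varphi_a$.

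First let $q=0$. By Lemma~\ref{lem:sep}(2), we may assume that no $h_a$ vanishes on $X$. The outcome is determined by the signs of the at most $\rho\nu+\rho^2$ polynomials $g_{a,j}$ and $f_a-f_{a'}$. Take their separating polynomials from Lemma~\ref{lem:sep}(1), and multiply them together with all the $h_a$. The product separates $\varphi$, and its degree is at most $\sum_a\sep(\varphi_a)+2\beta(\nu+1)\rho^2$.

Now let $q\ge1$, and write $\K(\x)$ for the set of available actions at $\x$.

\emph{Step 1: compact action sets.} For $\kappa>0$, let $\K^\kappa(\x)$ consist of the actions $(\uu,a)\in\K(\x)$ such that $\|\uu\|_\infty\le1/\kappa$ and each $g_{a,j}(\x,\uu)$ is either zero or at least $\kappa$ in absolute value. For each label $a$ this is a compact set. It is described by the signs of a list $\GG_a^\kappa$ of $3\nu+2q$ polynomials, namely $g_{a,j}$, $g_{a,j}\pm\kappa$ and $u_l\pm1/\kappa$. By compactness, $\K^\kappa(\x)$ has a best action whenever it is nonempty. The sets $\K^\kappa(\x)$ increase to $\K(\x)$ as $\kappa\downarrow0$.

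Fix $\kappa$ so that, for all $\x\in X$, the set $\K^\kappa(\x)$ contains the best action of $\K(\x)$ if there is one. If there is none and $\K^\kappa(\x)\ne\emptyset$, then some action in $\K(\x)$ is better than the best action of $\K^\kappa(\x)$. Fix $\kappa'\le\kappa$ so that $\K^{\kappa'}(\x)$ contains such an action for each of these $\x$. For all $\x\in X$ we then have:
\begin{itemize}
\item[$(*)$] $\K(\x)$ has a best action if and only if $\K^{\kappa'}(\x)$ is nonempty and its best action lies in $\K^\kappa(\x)$. In that case the two best actions coincide.
\end{itemize}

\emph{Step 2: candidates.} For each label $a$ and each $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, apply Lemma~\ref{lem:approx} to $f_a$ and $\GG_a^{\kappa'}$. Take for $X_0$ the points of $X$ at which $\K^{\kappa'}(\x)$ has a best action with label $a$. We obtain monic systems $F^\varepsilon_{a,\iota}$, $\iota\in[\Lambda]$, of degree $2\beta$. Since $12e<33$,
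\begin{equation}\label{eq:rank}
\Lambda(2\beta)^q\le\binom{6\nu+5q}{q}(2\beta)^q\le\Bigl(\frac{2e\beta(6\nu+5q)}{q}\Bigr)^q\le\theta .
\end{equation}

Pass to a subsequence of $\varepsilon$ along which the number of real solutions of $F^\varepsilon_{a,\iota}(\x,\cdot)=0$ is constant for each $\x\in X$, $a$ and $\iota$. Number these solutions. A \emph{candidate} $c$ over $\x$ consists of a label $a(c)$, an index $\iota$, and the number of a solution. Write $\uu^\varepsilon(c)$ for this solution. Along a further subsequence, every candidate either \emph{converges}, meaning that $\uu^\varepsilon(c)$ tends to a point $\bar\uu(c)$, or satisfies $\|\uu^\varepsilon(c)\|\to\infty$. For convergent $c$, call $(\bar\uu(c),a(c))$ its \emph{limit action}.

If $\K^{\kappa'}(\x)$ is nonempty, its best action is a limit action, by Lemma~\ref{lem:approx}(1) and the finiteness of the set of candidates. So $\K^{\kappa'}(\x)$ is nonempty exactly when it contains a limit action, and its best action is then the best limit action that it contains. Call $c$ \emph{winning} if its limit action is the best action of $\K(\x)$. By $(*)$, the outcome $a^*(\x)$ and the set of winning candidates are determined by the labels of the candidates and the following data:
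\begin{enumerate}
\item[(i)] which candidates over $\x$ converge;
\item[(ii)] for convergent $c$, the signs of $G(\x,\bar\uu(c))$ for $G\in\GG^\kappa_{a(c)}\cup\GG^{\kappa'}_{a(c)}$;
\item[(iii)] for convergent $c$ and $c'$, the signs of $f_{a(c)}(\x,\bar\uu(c))-f_{a(c')}(\x,\bar\uu(c'))$ and of $\bar u_l(c)-\bar u_l(c')$, $l\in[q]$.
\end{enumerate}

\emph{Step 3: reading the data at one value of $\varepsilon$.} Choose $\eta_0>0$ so that, over all $\x\in X$, each nonzero quantity in (ii) and (iii) exceeds $3\eta_0$ in absolute value. Choose $r_0>0$ larger than every $\|\bar\uu(c)\|_2^2$. Now fix one $\varepsilon$ in the subsequence, so small that:
\begin{itemize}
\item $\|\uu^\varepsilon(c)\|_2^2<r_0$ for convergent $c$, and $\|\uu^\varepsilon(c)\|_2^2>r_0+1$ for all other $c$;
\item each quantity in (ii) and (iii) changes by less than $\eta_0$ when $\bar\uu$ is replaced by $\uu^\varepsilon$;
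\item for each winning $c$ over $\x$, the segment from $(\x,\uu^*(\x))$ to $(\x,\uu^\varepsilon(c))$ contains no zero of $h_{a(c)}$.
\end{itemize}
The last condition can be met because $h_{a(c)}(\x,\uu^*(\x))\ne0$. From now on we write $F_{a,\iota}$ for $F_{a,\iota}^\varepsilon$.

By Lemma~\ref{lem:sep}(2), after small translations we may also assume that $h_a(\x,\cdot)$ has no zero in $Z_{F_{a,\iota}}(\x)$, and that $h_\bot(\x,\mathbf0)\ne0$, for all $\x\in X$, $a$ and $\iota$. Small translations preserve the condition on the segments, since these are compact.

For $\eta\in(\eta_0,2\eta_0)$ and $r\in(r_0,r_0+1)$, define
\begin{align*}
\Theta_a(\x,\uu)&=\Bigl(\sum_lu_l^2-r\Bigr)\prod_{G\in\GG_a^\kappa\cup\GG_a^{\kappa'}}\bigl(G(\x,\uu)^2-\eta^2\bigr),\\
\Theta_{a,a'}(\x,\uu,\uu')&=\bigl((f_a(\x,\uu)-f_{a'}(\x,\uu'))^2-\eta^2\bigr)\prod_l\bigl((u_l-u_l')^2-\eta^2\bigr).
\end{align*}
Fix $\eta$ and $r$ so that, over every $\x\in X$, these polynomials vanish at no complex solution and at no pair of complex solutions of the systems. This excludes only finitely many values.

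A candidate converges exactly when $\|\uu^\varepsilon(c)\|_2^2<r$. A quantity in (ii) or (iii) is negative, zero or positive according as its value at $\uu^\varepsilon$ lies in $(-\infty,-\eta)$, $(-\eta,\eta)$ or $(\eta,\infty)$.

\emph{Step 4: the separating polynomial.} Two monic systems $F(\x,\uu)$ and $F'(\x,\uu')$ of the same degree together form a monic system $F\times F'$ in $2q$ unknowns. Put
\[
h(\x)=h_\bot(\x,\mathbf0)\;\prod_{a,\iota}\Nm_{F_{a,\iota}}\bigl(J_{F_{a,\iota}}\,\Theta_a\,h_a\bigr)(\x)\;\prod_{a,\iota,a',\iota'}\Nm_{F_{a,\iota}\times F_{a',\iota'}}\bigl(\Theta_{a,a'}\bigr)(\x).
\]
By Step 3, Lemma~\ref{lem:approx}(2) and Lemma~\ref{lem:norm}(1), $h$ has no zero in $X$. We have
\[
\deg J_{F_{a,\iota}}\le2\beta q,\qquad\deg\Theta_a\le2+2\beta(6\nu+4q),\qquad\deg\Theta_{a,a'}\le2\beta+2q .
\]
Lemma~\ref{lem:norm}(1) and \eqref{eq:rank} now give
\begin{align*}
\deg h&\le\theta\sum_a\sep(\varphi_a)+\rho\theta\bigl(2+2\beta(6\nu+5q)\bigr)+\rho^2\theta^2(2\beta+2q)\\
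&\le\theta\sum_a\sep(\varphi_a)+12\beta(\nu+q+1)\rho^2\theta^2 .
\end{align*}

It remains to show that $h$ separates $\varphi$. Let $\x(t)$ be a path in $\{h\ne0\}$ from $\x\in X$ to $\x'\in X$. By Lemma~\ref{lem:norm}, the real solutions of each system move continuously along it. This gives a bijection between the candidates over $\x$ and those over $\x'$ that preserves labels. None of $\Theta_a$, $\Theta_{a,a'}$ and $h_a$ vanishes along the corresponding moving solutions. By the last paragraph of Step 3, the bijection therefore preserves the data (i)--(iii). Hence $\x$ and $\x'$ have the same outcome $a$, and winning candidates correspond to winning candidates.

If $a=\bot$, the path $(\x(t),\mathbf0)$ avoids the zeros of $h_\bot$, so $\varphi(\x)=\varphi(\x')$. Otherwise take a winning candidate $c$ over $\x$, and let $c'$ be its image. The segment of Step 3 for $c$, the moving solution from $c$ to $c'$, and the segment for $c'$ together join $(\x,\uu^*(\x))$ to $(\x',\uu^*(\x'))$ in $\{h_a\ne0\}$. Since $h_a$ separates $\varphi_a$, we again get $\varphi(\x)=\varphi(\x')$.
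\end{proof}

The next lemma uses the outcome trees of Section~\ref{sec:data}.

\begin{lemma}\label{lem:count}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $N\ge\widetilde\gamma+W$, and fix instances $I_1,\dots,I_N$ and thresholds $y_1,\dots,y_N$. As $\w$ ranges over $\W$, the vector $(\sgn(V(I_i,\w)-y_i))_{i\in[N]}$ takes at most
\[
2\bar\Gamma\,(NQ)^{\widetilde\gamma}\Bigl(\frac{4eNC\widehat Q}{W}\Bigr)^W
\]
values. For discrete penalties, the same bound holds for $(V(I_i,\w))_{i\in[N]}$.
\end{lemma}

\begin{proof}
At most $NQ$ members of $\F_k^*$ occur in the $N$ outcome trees, and $NQ\ge\gamma_k$. As in \citep{CB25}, we apply Definition~\ref{def:structure} to each type and take products. This splits $\W$ into at most $\bar\Gamma(NQ)^{\widetilde\gamma}$ regions, on each of which all these scores are polynomials. Fix a region and a finite subset $\W_0$ of it. It suffices to show that at most $2(4eNC\widehat Q/W)^W$ vectors occur on $\W_0$, because $\W_0$ is arbitrary.

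Fix $i$. For a node $v$ of the outcome tree of $I_i$, let $X_v$ be the set of pairs $(\w,\z)$ such that $\w\in\W_0$, the run with $\w$ passes through $v$, and $\z$ is the real part of its state at $v$. This set is finite. Define $\varphi_v(\w,\z)=\sgn(V(I_i,\w)-y_i)$ on $X_v$.

If $v$ is a leaf, the total penalty on $X_v$ is one polynomial in $\z$ of degree at most $\max_k\beta_k$. Lemma~\ref{lem:sep}(1) gives $\sep(\varphi_v)\le C$. Suppose instead that a step of type $k$ is taken at $v$. Apply Lemma~\ref{lem:step} with $X=X_v$. Each nonempty set $X_a$ in that lemma is $X_{v'}$ for a child $v'$ of $v$, so
\[
\sep(\varphi_v)\le C+\theta_k\sum_{v'\text{ child of }v}\sep(\varphi_{v'}).
\]
When we expand this recursion from the root, each node contributes $C$ times its weight. So there is a polynomial $h_i$ on $\R^W$, of degree at most $C\widehat Q(I_i)$, that separates $\sgn(V(I_i,\cdot)-y_i)$ on $\W_0$.

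No $h_i$ vanishes on $\W_0$. Two points of $\W_0$ in the same connected component of $\{h_1\cdots h_N\ne0\}$ are joined by a path in this open set, so they give the same vector. Lemma~\ref{lem:warren} now gives the bound.

For discrete penalties, use $\varphi_v(\w,\z)=V(I_i,\w)$. This map is constant at each leaf, and the rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k_1,\dots,k_{dM}$ be the types of the successive steps. The nodes at depth $t$ of an outcome tree have total weight at most $\prod_{j\le t}\rho_{k_j}\theta_{k_j}$. Each factor is at least $2$, so summing over $t$ gives $\widehat Q\le2R^M$. Similarly, there are at most $\prod_{j\le t}\rho_{k_j}$ pairs consisting of a node at depth $t-1$ and a label at that node. Hence $Q\le2\bar\rho^M$.

By Lemma~\ref{lem:count}, at most $N^{\widetilde\gamma+W}\Gamma'$ vectors occur when $N\ge\widetilde\gamma+W$. Grouping the parameters by their vector proves both statements on structure.

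Now suppose that $N$ instances are shattered. The right side of \eqref{eq:pdim} is at least $\widetilde\gamma+W$, so we may assume $N\ge\widetilde\gamma+W$. Then $2^N\le N^{\widetilde\gamma+W}\Gamma'$, that is,
\[
N\log2\le\log(2\bar\Gamma)+\widetilde\gamma\log(2\bar\rho^M)+W\log(8eCR^M)+\widetilde\gamma\log N+W\log(N/W).
\]
The inequality $\log t\le t/c+\log c$, valid for $t,c>0$, gives
\[
\widetilde\gamma\log N\le N/8+\widetilde\gamma\log(8\widetilde\gamma),\qquad W\log(N/W)\le N/8+W\log8 .
\]
Since $\log2-\frac14>\frac13$, the bound \eqref{eq:pdim} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Put $\bar\Gamma=1$ and $\widetilde\gamma=0$ in \eqref{eq:pdim}. Since $q_k+1\le\theta_k$, we have $C\le12R^3\max_k\beta_k(\nu_k+1)$. This proves the bound. If $q_k\ge1$, then $\beta_k(\nu_k+1)\le\theta_k$ by Bernoulli's inequality, which proves the last statement.
\end{proof}

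\begin{proof}[Proof of Proposition~\ref{prop:mlp}]
Fix a type with an MLP score, and drop the index $k$. A \emph{pattern} assigns one of the $p$ intervals of the activation to each hidden neuron. Given a pattern, replace each activation by the corresponding polynomial. The inputs to the first hidden layer then have degree at most $\beta+1$ in $(\z,\uu,\w)$. From one layer to the next, a degree bound $D$ becomes $\alpha D+1$. So the inputs to all neurons, and the output, have degree at most $\beta'=\alpha^L(\beta+L+1)$.

By induction on the layers, a pattern is the true one at $(\z,\uu,\w)$ exactly when each of these input polynomials lies in its assigned interval. This is a condition on the signs of at most $2U$ polynomials.

Replace each label $a$ by the pairs $(a,\text{pattern})$, ordered first by $a$, and add this condition to the constraints. Keep the transitions and penalties of $a$. Each old action corresponds to exactly one new action, and the correspondence preserves scores and order. So $V$ is unchanged.

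The new process has polynomial scores and parameters $\rho'=\rho p^U$, $\nu'=\nu+2U$ and $\beta'$. Since $L\le U$,
\[
\log\theta'+\log\bigl(\beta'(\nu'+1)\bigr)=\OO\bigl((q+1)(L\log\alpha+\log(\beta+\nu+U+1))\bigr).
\]
Proposition~\ref{prop:poly} gives the result. For ReLU networks take $p=2$ and $\alpha=1$.
\end{proof}

\section{Proofs of the results from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds follow from Proposition~\ref{prop:poly}. For the lower bounds we use two constructions. In both, an instance is a pair $(j,i)$ with $j\in[W]$, and the discrete state records the instance and all earlier labels.

\emph{Construction 1: reading binary digits.} First assume $\nu\ge q\ge1$. Put $t=\beta\lfloor\nu/q\rfloor$ and
\[
b=\lfloor\log_2\rho\rfloor+q\lfloor\log_2t\rfloor .
\]
For any integer $1\le t'\le t$, we can impose $u_l\in\{0,\dots,t'-1\}$ with at most $\lfloor\nu/q\rfloor$ polynomials. To do so, group the factors $u_l,u_l-1,\dots,u_l-t'+1$ into products of degree at most $\beta$, and require that one product vanishes. Hence, for each integer $0\le b'\le b$, there is an action set that is a product of such grids and a set of labels, and has exactly $2^{b'}$ elements. Mixed-radix notation gives a bijection $\chi(\uu,a)$ from it to $\{0,\dots,2^{b'}-1\}$ that is affine in $\uu$ for each $a$.

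Let $K=(M-1)b+1$, and suppose that $w_j\in(0,1)$ is not a multiple of $2^{-K}$. Assume that $r$ digits have been read, so that $w_j\in(y,y+2^{-r})$ for a multiple $y$ of $2^{-r}$. Here $y$ is an affine function of $\z$ whose coefficients are determined by the discrete state. At the start, $r=y=0$. To read $b'$ more digits, where $r+b'\le K$, use the action set above with the score
\[
2w_j\mu-\mu^2=w_j^2-(w_j-\mu)^2,\qquad\mu=y+2^{-r-b'}\bigl(\chi(\uu,a)+\tfrac12\bigr).
\]
This score has degree at most $2$ and is affine in $\w$. The values of $\mu$ are the midpoints of the $2^{b'}$ equal subintervals of $(y,y+2^{-r})$. So the unique best action selects the subinterval containing $w_j$. Its left endpoint is again affine in the real part of the state.

On instance $(j,i)$ with $i\in[K]$, read $i-1$ digits in the first $M-1$ rounds. In the last round, read one more digit using two labels, and charge this digit as the only penalty. The cost is the $i$-th binary digit of $w_j$. The first $K$ digits of each $w_j$ can be chosen freely, followed by a final digit $1$. Hence $\Pdim(\V)\ge WK\ge W(M-1)b$.

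Since $t\ge4$, we have $33\beta(1+\nu/q)\le99t\le t^5$. Therefore $b\ge\frac1{10}\log_2(\rho\theta)$, which proves the theorem for $\nu\ge q\geq1$.

For any $q$ and $\nu$, we can run the same construction with labels alone. We impose no constraints and subtract $\|\uu\|_2^2$ from the score. This gives
\begin{equation}\label{eq:labels}
\Pdim(\V)\ge W(M-1)\lfloor\log_2\rho\rfloor .
\end{equation}
For $q=0$ these scores have degree $1$, which proves the last statement of the theorem.

\emph{Construction 2: unconstrained real actions.} Now assume $\nu<q$, so that $\theta\le(66\beta)^q$. Let $T(y)=2y^2-1$, and write $T^{(r)}$ for its $r$-fold iterate, which has degree $2^r$. Put $b=\lfloor\log_2(\beta/2)\rfloor\ge1$.

In the first $M-1$ rounds there is one label, and $\uu$ ranges over $\R^q$. The first round has score $2w_ju_q-\|\uu\|_2^2$, so it selects $u_q=w_j$. Each of the next $M-2$ rounds has a score of the form
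\[
-\sum_{l=1}^q\bigl(u_l-T^{(b_l)}(u_{l-1})\bigr)^2,\qquad0\le b_l\le b,
\]
where $u_0$ is the last coordinate of $\z$. The degree is at most $\beta$, and the unique maximizer has $u_q=T^{(b_1+\dots+b_q)}(u_0)$.

On instance $(j,i)$ with $0\le i<(M-2)qb$, choose the exponents so that their sum over all rounds is $i$. After $M-1$ rounds, the last coordinate of $\z$ is $y=T^{(i)}(w_j)$. The last round has two labels, with scores $y-\|\uu\|_2^2$ and $-y-\|\uu\|_2^2$ and penalties $1$ and $0$. All other penalties are zero.

The map $T$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. By taking successive preimages, any finite sequence of nonzero signs is realized by the iterates of some $w_j$. So all the instances are shattered, and
\[
\Pdim(\V)\ge W(M-2)qb=\Omega(WM\log\theta).
\]
The larger of this bound and \eqref{eq:labels} is $\Omega(WM\log(\rho\theta))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu-lower}]
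Let $\sigma$ be the ReLU function, and let $\tau(t)=2\sigma(t)-4\sigma(t-\frac12)$ be the tent map on $[0,1]$. The network has inputs $(\boldsymbol\xi,y,u)\in\R^{W_0}\times\R\times\R$. Its hidden layers are one layer of width $2$, then $b$ layers of width $3$, and then one layer of width $2$. So $U=3b+4$ and $W=2W_0+\OO(b)=\Theta(W_0)$.

We vary only $W_0$ of the weights, denoted $\boldsymbol\omega\in[0,1]^{W_0}$. The first layer computes $t_0=\sigma(\boldsymbol\omega^\T\boldsymbol\xi+y)$ and $\sigma(u)=u$. For $r\in[b]$, the $r$-th layer of width $3$ computes $\sigma(t_{r-1})$, $\sigma(t_{r-1}-\frac12)$ and $u$. Thus $t_r=\tau(t_{r-1})$ is a linear function of its outputs. The last hidden layer computes $\sigma(u-t_b)$ and $\sigma(t_b-u)$, and the score is $-|u-t_b|$. For $t_0\in[0,1]$, the best action is $u=\tau^{(b)}(t_0)$.

Let $K=bM$, and take instances $(j,i)$ with $j\in[W_0]$ and $0\le i<K$. In the first round, set $\boldsymbol\xi=2^{i-K}\mathbf e_j$ and $y=0$. In later rounds, set $\boldsymbol\xi=\mathbf0$ and let $y$ be the previous action. The cost is the last action. Since $\tau(t)=2t$ on $[0,\frac12]$, it equals
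\[
\tau^{(K)}(2^{i-K}\omega_j)=\tau^{(i)}(\omega_j).
\]
The tent map sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. As in Construction 2, the $W_0bM$ instances are shattered, now with threshold $\frac12$. The upper bound is Proposition~\ref{prop:mlp} with $q=\beta=1$ and $\rho=\nu=2$.
\end{proof}

\section{Proofs of the results from Sections~\ref{sec:data} and~\ref{sec:bc}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:rad}]
By definition, $\widehat{\mathcal R}_{S_N}(\V)=\E_\sigma\sup_{\w}\frac1N\sum_i\sigma_iV(I_i,\w)$, with independent uniform signs $\sigma_i$. If the vector $(V(I_i,\w))_i\in[0,H]^N$ takes $r$ values, Massart's lemma \citep[Lemma 26.8]{SB14} bounds this expectation by $H\sqrt{2\log(r)/N}$. Lemma~\ref{lem:count} bounds $r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bc}]
We represent one round of B\&C by $d=5$ steps of Algorithm~\ref{alg:process}. A step that does not apply in the current round has no labels.
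\begin{enumerate}
\item \emph{Node selection.} The labels are the at most $M+1$ open nodes. The real part is the feature vector of the node, which is forced by the description of its graph in (B2).

\item \emph{LP solution.} There is one label, the real part is $\x\in\R^n$, and the score is $-\mathbf c^\T\x$. The constraints are the at most $m+M$ rows of the node LP. The coefficients of earlier cuts are coordinates of $\z$, so each constraint has degree at most $2$. The feasible set is compact. Hence the outcome is $\bot$ exactly when the LP is infeasible, and otherwise the step selects the lexicographically smallest optimal solution $\x^*$.

\item \emph{Tests.} There is no real part. For each integer variable, the label specifies $\lfloor x_j^*\rfloor$ and whether $x_j^*$ is integral. It also specifies the choice between cutting and branching. Finally, let $\epsilon_{\rm gap}$ be the optimality tolerance. The label specifies the order, with ties, of the numbers $\zeta$ and $\zeta+\epsilon_{\rm gap}$, where $\zeta$ ranges over the LP values found so far. The order of the earlier numbers is already known from the discrete state, so only two new numbers have to be inserted. There are thus at most $2(2B+1)^n(4M+1)^2$ labels. The constraints of a label state that it is correct. They use $\OO(n+M+\Delta)$ polynomials of degree at most $\max\{1,\Delta\}$, and exactly one label satisfies them.

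\item \emph{Cut selection.} The labels are those of (B1). The real part is $(\al,\alpha_0,\boldsymbol\mu)$ followed by the feature vector. The constraints are those of (B1) and (B2).

\item \emph{Branching.} The labels are the at most $n$ fractional variables, and the real part is the feature vector.
\end{enumerate}

After the third step, the discrete state determines all incumbent updates, pruning decisions and termination tests, as well as the right-hand sides of the branching constraints. So the process reproduces the run of B\&C. The number of nodes created in a step depends only on the discrete state and the outcome, so the tree size is a sum of discrete penalties.

The variable bounds give $m\ge2n$. For all five types we therefore have $q_k\le n+\ell+q_{\rm cut}$ and $\nu_k,\beta_k=\OO(m+M+\Delta)$. Moreover,
\[
\sum_k\log\rho_k=\OO\bigl(\log\rho_{\rm cut}+n\log(B+1)+\log(M+1)\bigr).
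\]
The inputs of the learned scores are coordinates of the real part of the action. Proposition~\ref{prop:mlp} now gives the claim.
\end{proof}

\end{document}
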